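\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\interval}{\mathcal{I}}
\newcommand{\subalgo}{\mathsf{Layers}}

\title{A Short Proof of the Load Criterion for No-wait Scheduling\\ on Daisy Chains with Power-of-Two Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Time-Sensitive Networking (TSN), a no-wait schedule carries periodic data streams through a network without any queuing. Li, Liu, Liu and Wang studied such schedules on the daisy-chain topology, assuming that forwarding takes unit time, that the periods are powers of two, and that a frame may be sent anywhere in its period window. They proved that a schedule exists exactly when no link is overloaded. Their proof halves the hyperperiod repeatedly, and justifies each halving by total unimodularity and linear programming. In this paper, we give a short and elementary proof of the same theorem.

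The idea is to draw each stream of longest period as an edge between its two end switches. After a parity correction these edges form closed walks, and a closed walk crosses every link equally often in the two directions. The direction of a stream then tells us in which half of the hyperperiod to send it. Under the same assumptions, the proof yields an $O(n+|\cS|\cdot p_{\cS})$-time scheduling algorithm for $n$ switches, $|\cS|$ streams and hyperperiod $p_{\cS}$.
\end{abstract}

\section{Introduction}
Control systems in factories and vehicles exchange periodic messages that must arrive on time. \emph{Time-Sensitive Networking} (TSN) supports this traffic over Ethernet by letting synchronized devices follow a common schedule. Finding the schedule is left to the network designer, and is NP-hard in general. Most methods therefore rely on exact solvers or on heuristics; see \cite{survey} for an overview. For \emph{no-wait} schedules, in which a frame never queues at a switch, a representative method is the Tabu search of D\"urr and Nayak \cite{durr}.

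Li, Liu, Liu and Wang \cite{li} found an exact criterion for the \emph{daisy-chain} topology, where the switches form a line. In their model, recalled in Sections \ref{sec:model} and \ref{sec:notation}, streams with power-of-two periods have a no-wait schedule if and only if no link has to carry more frames than it has time slots \cite[Theorem 4.2]{li}. Their proof, the only one we know of, first shows that schedulability is equivalent to the existence of a suitable partition of the streams of longest period. It then encodes the partitions by an integer program, passes to the linear relaxation by the total unimodularity of consecutive-ones matrices, and decides the feasibility of the relaxation by convexity. The resulting algorithm solves a linear program at each halving.

\vspace{2ex}
\noindent\textbf{Our Contribution.} We prove the same theorem (Theorem \ref{thm:main}) by a parity argument, with no matrices, polyhedra or outside results. The whole proof consists of a splitting lemma (Lemma \ref{lem:split}) and an induction whose only calculation is one line. In the same model, and again for power-of-two periods, it gives an algorithm that runs in $O(n+|\cS|\cdot p_{\cS})$ time (Theorem \ref{thm:summary}). Here $n$ counts the switches, $\cS$ is the set of streams, and $p_{\cS}$ is the longest period. The bound stated in \cite[Theorem 4.7]{li} is $O((n+|\cS|)\cdot|\cS|^{1.5}\log p_{\cS}+|\cS|\cdot p_{\cS}\log p_{\cS})$.

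The ingredients have earlier sources. Halving the hyperperiod is the strategy of \cite{li}. Lemma \ref{lem:split} says that intervals have a balanced $2$-coloring. Antoniadis et al.\ \cite{balanced} derived this fact from a theorem of de Werra \cite{dewerra} on totally unimodular matrices, and also proved it by merging intervals and coloring a constraint graph. The closed-walk argument that we give for it is folklore; we recall it from solutions to a programming contest problem \cite{cf}. Repeated splitting along Euler tours was used by Gabow \cite{gabow} for edge coloring and by Cohen \cite{cohen} for flow rounding. Giles and Hajek \cite{giles} obtained an analogous load criterion for a single crossbar switch when each period divides the longer ones. What we add is the observation that the closed-walk split replaces the entire polyhedral part of \cite{li}, together with the faster algorithm that follows.

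\vspace{2ex}
\noindent\textbf{Organization.} Section \ref{sec:model} describes the network, and Section \ref{sec:notation} formalizes the scheduling problem. Section \ref{sec:alg} contains the proof and the algorithm. Section \ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}
We work in the model of \cite{li}. The switches $1,\dots,n$ lie on a line from left to right, and time is divided into unit slots. Each stream repeatedly sends a frame from one switch to another. Forwarding a frame to the next switch takes one slot, and an egress port handles at most one frame per slot. Only the ports between switches are constrained. Since frames never wait, a schedule is determined by the slots in which they are injected.

Traffic in opposite directions shares no port, so the two directions are independent problems. We treat the streams that go from left to right.

\section{Notations and Mathematical Modeling}\label{sec:notation}
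\subsection{Notations}
We write $[a,b]=\{a,\dots,b\}$ and $[n]=[1,n]$. For $\ell\in[n-1]$, \emph{link} $\ell$ is the egress port from switch $\ell$ to switch $\ell+1$. A stream $s$ has a source switch $a_s$, a destination switch $b_s>a_s$ and a period $p_s$. It \emph{uses} the links in $\interval_s:=[a_s,b_s-1]$. Distinct streams may have the same parameters. The \emph{hyperperiod} $p_{\cS}$ of a set $\cS$ of streams is the least common multiple of their periods.

Let $q$ be any common multiple of the periods. The \emph{windows} of $s$ are the blocks $[(i-1)p_s+1,\,ip_s]$ for $i\in[q/p_s]$. The \emph{load} of link $\ell$ is the number of frames that it must carry in $q$ slots:
\[
c_\ell(\cS,q):=\sum_{s\in\cS:\ \ell\in\interval_s}\frac{q}{p_s}.
\]

\subsection{Schedules as sequences of layers}
A frame of $s$ is in \emph{layer} $t$ if it is injected in slot $t+a_s-1$. It then occupies each link $\ell\in\interval_s$ in slot $t+\ell-1$. Thus two frames collide exactly when they are in the same layer and use a common link. The model asks for one frame of $s$ in each of its windows of layers, and the position may vary from window to window.

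Accordingly, call a sequence $(L_1,\dots,L_q)$ of subsets of $\cS$ \emph{good} if
\begin{itemize}
\item[(i)] no two streams in the same $L_t$ use a common link; and
\item[(ii)] for every $s\in\cS$, each window of $s$ contains exactly one $t$ with $s\in L_t$.
\end{itemize}
A \emph{no-wait schedule} is a good sequence of length $p_{\cS}$, repeated forever.

In \cite{li} the same object is described as a coloring. The graph $G^\star_{\cS}$ has a vertex $v_s^i$ for each $s\in\cS$ and $i\in[p_{\cS}/p_s]$, and two vertices are adjacent when their streams use a common link. A \emph{good $p_{\cS}$-coloring} is a proper coloring that gives each $v_s^i$ a color in the $i$-th window of $s$. Letting $L_t$ be the set of streams with a vertex of color $t$ identifies these colorings with the good sequences of length $p_{\cS}$.

\section{Algorithm Design}\label{sec:alg}
We first show how to divide a set of streams evenly on all links at once. We then deduce the criterion, and read the algorithm off its proof.

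\subsection{Splitting the streams along closed walks}
\begin{lemma}\label{lem:split}
Let $\cR$ be a set of streams, of which $m_\ell$ use link $\ell$. There is a partition $\cR=\cR^a\cup\cR^b$ such that every link $\ell$ is used by at most $\lceil m_\ell/2\rceil$ streams of each part.
\end{lemma}
\begin{proof}
Whenever $m_\ell$ is odd, add a dummy stream from $\ell$ to $\ell+1$. Now every link is used by an even number of streams. Draw each stream $s$ as an undirected edge $\{a_s,b_s\}$ of a multigraph on the switches. A stream has an end at switch $v$ if and only if it uses exactly one of the links at $v$; otherwise it uses zero or two. Hence every degree is even.

Walk along unused edges until stuck. As the degrees are even, this happens only at the starting switch. Repeating, we divide all the edges into closed walks. Put a stream in $\cR^a$ if its edge is walked rightward, and in $\cR^b$ if it is walked leftward.

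The streams using link $\ell$ are the edges between $[1,\ell]$ and $[\ell+1,n]$, and a closed walk leaves $[1,\ell]$ as often as it enters it. So each part gets exactly half of these $2\lceil m_\ell/2\rceil$ streams. Finally, discard the dummies.
\end{proof}

\subsection{The load criterion}
\begin{theorem}\label{thm:main}
Let $q$ be a power of two, and let $\cS$ be a set of streams whose periods divide $q$. Then $\cS$ has a good sequence of length $q$ if and only if $c_\ell(\cS,q)\le q$ for every $\ell\in[n-1]$.
\end{theorem}
\begin{proof}
In a good sequence, the streams using link $\ell$ appear $c_\ell(\cS,q)$ times in total, and at most one of them appears in each of the $q$ layers. So the condition is necessary.

We prove sufficiency by induction on $q$. If $q=1$, no two streams share a link, and we take $L_1=\cS$. Let $q\ge2$, and split $\cR=\{s\in\cS\mid p_s=q\}$ by Lemma \ref{lem:split}. Form
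\begin{equation}\label{eq:halves}
\cS^a=(\cS\setminus\cR)\cup\cR^a\qquad\text{and}\qquad \cS^b=(\cS\setminus\cR)\cup\cR^b,
\end{equation}
where the streams of $\cR$ now have period $q/2$. All periods then divide $q/2$. Write $c_\ell=c_\ell(\cS,q)$. Every stream outside $\cR$ contributes an even number to this load, so $c_\ell-m_\ell$ is even, and
\[
c_\ell(\cS^a,q/2)\ \le\ \frac{c_\ell-m_\ell}{2}+\left\lceil\frac{m_\ell}{2}\right\rceil\ =\ \left\lceil\frac{c_\ell}{2}\right\rceil\ \le\ \frac q2 .
\]
The same holds for $\cS^b$. By induction, both sets have good sequences of length $q/2$. Write one after the other. Condition (i) is inherited. So is (ii) for a stream outside $\cR$, because its windows are those of the two halves. A stream of $\cR$ appears once in one half and never in the other, so it satisfies (ii) as well.
\end{proof}

For power-of-two periods we may take $q=p_{\cS}$. Thus $G^\star_{\cS}$ has a good $p_{\cS}$-coloring if and only if $c_\ell(\cS,p_{\cS})\le p_{\cS}$ for all $\ell$, which is Theorem 4.2 of \cite{li}.

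For example, let $n=q=4$, and let the triples $(a_s,b_s,p_s)$ be
\[
s_1=(1,3,2),\quad s_2=(3,4,2),\quad s_3=(1,2,4),\quad s_4=(2,4,4),\quad s_5=(1,4,4).
\]
Every link has load $4$. The streams of period $4$ form the closed walk $1\to2\to4\to1$, which sends $s_3,s_4$ to the first half and $s_5$ to the second. The two halves are split in turn by the walks $1\to3\to4\to2\to1$ and $1\to3\to4\to1$. The resulting layers are $\{s_1,s_2\}$, $\{s_3,s_4\}$, $\{s_1,s_2\}$, $\{s_5\}$.

\subsection{The algorithm and its running time}
We count each arithmetic operation as one step. To compute all loads, start from an array of $n$ zeros, add $p_{\cS}/p_s$ at position $a_s$ and subtract it at position $b_s$ for each $s$, and take prefix sums. Theorem \ref{thm:main} therefore gives the following.

\begin{corollary}\label{cor:decide}
If all periods are powers of two, then the existence of a no-wait schedule can be tested in $O(n+|\cS|)$ time.
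\end{corollary}

When the test succeeds, Algorithm \ref{alg:main} carries out the induction.

\begin{algorithm}[ht]
\caption{Procedure $\subalgo(\cS,q)$}\label{alg:main}
\KwIn{a power of two $q$, and streams $\cS$ with periods dividing $q$ and all $c_\ell(\cS,q)\le q$.}
\eIf{$q=1$}{
  output $\cS$ as the next layer\;
}{
  split the streams of period $q$ along closed walks, as in Lemma \ref{lem:split}\;
  form $\cS^a$ and $\cS^b$ as in \eqref{eq:halves}\;
  run $\subalgo(\cS^a,q/2)$, and then $\subalgo(\cS^b,q/2)$\;
}
\end{algorithm}

\begin{theorem}\label{thm:summary}
If all periods are powers of two, then in $O(n+|\cS|\cdot p_{\cS})$ time one can compute a no-wait schedule for $\cS$ or determine that there is none.
\end{theorem}
\begin{proof}
Apply Corollary \ref{cor:decide}, and stop if there is no schedule. Otherwise, delete the switches at which no stream starts or ends, and renumber the others in order. This takes $O(n+|\cS|)$ time and leaves at most $2|\cS|$ switches. The same pairs of streams share a link as before, so the good sequences are unchanged. By Theorem \ref{thm:main} and its proof, $\subalgo(\cS,p_{\cS})$ outputs one of them.

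The procedure is called $2p_{\cS}-1$ times. Each call receives at most $|\cS|$ streams, since dummies are not passed on. It finds the numbers $m_\ell$ by prefix sums, adds at most $2|\cS|$ dummies, and walks every edge once using adjacency lists. So a call takes $O(|\cS|)$ time apart from its recursive calls, and the bound follows.
\end{proof}

\begin{remark}
For $p_{\cS}\ge2$, this running time is within the bound stated in \cite[Theorem 4.7]{li}. In the worst case, the term $|\cS|\cdot p_{\cS}$ is unavoidable for an algorithm that lists all frames. Indeed, take streams on pairwise different links, one of period $p_{\cS}$ and the others of period $1$. Their schedule has $(|\cS|-1)\cdot p_{\cS}+1$ frames.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have given an elementary proof of the load criterion of Li, Liu, Liu and Wang for no-wait scheduling on a daisy chain with power-of-two periods. The criterion holds because a closed walk crosses each link equally often in both directions, and following these walks produces a schedule without linear programming. The argument depends on halving, and it does not decide whether the criterion remains true for arbitrary periods.

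\end{document}
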